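\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tikz}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Bx}{\bm{x}}
\newcommand{\By}{\bm{y}}
\newcommand{\Bb}{\bm{b}}

\title{A short proof of the Markov basis theorem for two-state toric
homogeneous Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional tests of the toric homogeneous Markov chain model can be
carried out with a Markov basis. For two states and any length, Takemura
and Hara found such a basis, made up of four types of moves. We give a
short, self-contained proof of their theorem. Crossing path swappings even
out the numbers of changes of state among the paths, and the evened-out
numbers are determined by the sufficient statistic. The remaining
transitions can then be exchanged between paths one at a time. The proof
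also shows that only $T-2$ of the 2 by 2 swaps are needed for paths of
length $T$.
\end{abstract}

\section{Introduction}

Suppose that $N$ independent paths of length $T\ge 3$ are observed from a
process with states $1$ and $2$. The toric homogeneous Markov chain (THMC)
model assigns to the path $\omega=s_1\dots s_T$ the probability
\begin{equation}
\label{eq:model}
p(\omega)\ \propto\ \gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T},
\end{equation}
with nonnegative parameters $\gamma_i$ and $\beta_{ij}$. Every homogeneous
Markov chain has this form. To test (\ref{eq:model}) by the method of
\citet{ds}, one needs a Markov basis, that is, a set of moves joining any
two data sets with the same sufficient statistic.

\citet[Theorem 1]{th} obtained a Markov basis for (\ref{eq:model}) for
every $T$. Their proof compares two data sets through the transition counts
at each time. It combines the Markov basis theorem of \citet{dobra} for
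decomposable models, an induction on $T$, the reduction of two distances,
and an analysis of four sign patterns with further subcases. We know of no
other proof. \citet{ht} use the theorem to treat the model without initial
parameters. \citet{hmty} and \citet{noren} study three states without
initial parameters or self-loops, and \citet{gasbarra} give binomial
relations, not generating in general, for chains of higher order.

Here we reprove this theorem, with a smaller set of moves, by comparing the
two data sets path by path. We first make the paths agree in their initial
states and their numbers of changes of state. After that, each path has
only one transition count left to adjust. Each step takes one short lemma,
and no outside result is used. (The paper \cite{th} also has a separate
theorem for $T=3$ and any number of states. Its proof is already short and
we do not revisit it.)

Some of the ideas have precedents. Evening out by moves of degree two until
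a unique form is reached is the principle of the sorting method of
\citet[Chapter 14]{sturmfels}; see also \citet{lp}. \citet{noren} evens out
cycle counts among paths in the three-state model. \citet[Lemma 1]{ht} use
normal forms for the fibers in which $11$ or $22$ does not occur, and the
crossing with a constant path in (\ref{eq:slide}) below appears in the
proof of their Lemma 4. Our last step is a distance reduction in the sense
of \citet{ta}. The main new ingredient is Lemma \ref{lem:skeleton}, which
applies to all fibers alike.

Section \ref{sec:model} fixes the notation and describes the moves. The
theorem is stated and proved in Section \ref{sec:main} and illustrated in
Section \ref{sec:example}. Section \ref{sec:discussion} contains some
closing remarks.

\section{Two-state toric homogeneous Markov chain model}
\label{sec:model}

\subsection{Sufficient statistic and skeletons of paths}

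A \emph{table} is a multiset $\Bx=\{\omega_1,\dots,\omega_N\}$ of paths in
$\{1,2\}^T$. Write $n_{ij}(\omega)$ for the number of transitions $ij$ in
$\omega$. The sufficient statistic $\Bb(\Bx)$ of (\ref{eq:model}) consists
of the numbers $x^1_i$ of paths starting at $i$ and the totals
$x^+_{ij}=\sum_k n_{ij}(\omega_k)$. A \emph{fiber} is the set of all tables
with a given value of $\Bb$. A \emph{move} replaces some members of a table
by other paths without changing $\Bb$, and may be applied in either
direction. A set of moves is a \emph{Markov basis} if it connects every
fiber.

We call the transitions $12$ and $21$ \emph{switches} and let $c(\omega)$
be their number in $\omega$. The switches cut $\omega$ into constant
blocks, its \emph{runs}. A path with no switch is \emph{flat}. The
\emph{skeleton} of $\omega$ is the pair $(s_1,c(\omega))$. The two kinds of
switches alternate, so the skeleton determines $n_{12}(\omega)$ and
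$n_{21}(\omega)$. It also determines
\begin{equation}
\label{eq:loops}
n_{11}(\omega)+n_{22}(\omega)=T-1-c(\omega).
\end{equation}
With $i^a$ denoting $a$ copies of $i$, the paths with exactly one switch
are
\[
\sigma_a=1^a2^{T-a},\qquad \tau_a=2^a1^{T-a},\qquad 1\le a\le T-1.
\]

\subsection{Four types of moves}
\label{subsec:moves}

All the following moves are taken from \cite{th}.

Two paths \emph{meet} at time $t$ if they are in the same state at that
time. A \emph{crossing path swapping} at $t$ then exchanges their parts
after time $t$.

A \emph{degree one move} replaces one path by another with the same initial
state and transition counts. By (\ref{eq:loops}) this means the same
skeleton and the same $n_{11}$. For instance, we may take one letter from a
run of length at least two and put it into another run of the same state.

A \emph{2 by 2 swap} trades transitions $11$, $22$ at one time for
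transitions $12$, $21$ at another. We shall use only the instances
\begin{equation}
\label{eq:type3}
\{\sigma_a,\tau_a\}\ \leftrightarrow\ \{\sigma_{a+1},\tau_{a+1}\},
\qquad 1\le a\le T-2,
\end{equation}
in which the two times are $a$ and $a+1$.

Finally, write $t{:}ijk$ for a partial path $ijk$ beginning at time $t$.
The fourth type exchanges a partial path of one member of the table with a
partial path of another, keeping all other letters in place:
\begin{equation}
\label{eq:type4}
t{:}112\ \leftrightarrow\ t'{:}122
\qquad\text{or}\qquad
t{:}211\ \leftrightarrow\ t'{:}221 .
\end{equation}
When $t=t'$, this exchange is the result of two crossing path swappings, at
$t$ and at $t+2$. So only $t\ne t'$ has to be included in a basis.

In the graphical notation of \cite{th}, with solid edges traded for dotted
ones, (\ref{eq:type3}) and the first form of (\ref{eq:type4}) are
\begin{center}
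\begin{tikzpicture}[scale=0.9]
\node at (-0.5,1) {$1$}; \node at (-0.5,0) {$2$};
\foreach \u in {0,1,2,5,6,7,8,9,10} {\foreach \v in {0,1}
  {\fill (\u,\v) circle (1.2pt);}}
\node[above] at (0,1) {$a$};
\draw (0,1)--(1,1)--(2,0); \draw (0,0)--(1,0)--(2,1);
\draw[dotted] (0,1)--(1,0)--(2,0); \draw[dotted] (0,0)--(1,1)--(2,1);
\node at (3.5,0.5) {and};
\node[above] at (5,1) {$t$}; \node[above] at (8,1) {$t'$};
\draw (5,1)--(6,1)--(7,0); \draw[dotted] (5,1)--(6,0)--(7,0);
\draw (8,1)--(9,0)--(10,0); \draw[dotted] (8,1)--(9,1)--(10,0);
\end{tikzpicture}
\end{center}
The second form of (\ref{eq:type4}) is the first with the states renamed.
Only the first is drawn in \cite{th}, where the argument proceeds up to
symmetry. Both must be understood in the statement there: the tables
$\{2221,2111\}$ and $\{2211,2211\}$ make up a fiber in which no other move
applies.

\section{Markov basis for two states}
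\label{sec:main}

The following statement contains Theorem 1 of \cite{th}, which allows all
2 by 2 swaps as the third type.

\begin{theorem}
\label{thm:main}
For every $T\ge3$, the following moves form a Markov basis for the
two-state THMC model:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item the crossing path swappings;
\item the degree one moves;
\item the 2 by 2 swaps in (\ref{eq:type3});
\item the exchanges in (\ref{eq:type4}) with $t\ne t'$.
\end{enumerate}
When $T=3$ the fourth class is empty, so the first three suffice.
\end{theorem}

The proof rests on two lemmas. The first matches the skeletons.

\begin{lemma}
\label{lem:skeleton}
Crossing path swappings take any table $\Bx$ to a table whose multiset of
skeletons depends only on $\Bb(\Bx)$.
\end{lemma}

\begin{proof}
Among the tables reachable from $\Bx$ by crossing path swappings, choose
one that minimizes $\sum_k c(\omega_k)^2$. Define the \emph{height} of a
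path $\omega=s_1\dots s_T$ at time $t$ by
\[
h_t(\omega)=s_1+(\text{number of switches in } s_1\dots s_t).
\]
Then $h_t(\omega)\equiv s_t \pmod 2$. For two paths $\omega,\omega'$ of the
chosen table put $d_t=h_t(\omega)-h_t(\omega')$. This difference changes by
at most one at each step, and the paths meet whenever it is even.

We claim that no even integer $e$ satisfies $d_1<e<d_T$. Otherwise $d_t=e$
for some $t$, and the paths meet at $t$. The path $\omega$ has
$p=e-d_1>0$ more switches than $\omega'$ up to time $t$, and $q=d_T-e>0$
more from time $t$ on. Swapping at $t$ preserves $c(\omega)+c(\omega')$ and
changes $c(\omega)-c(\omega')$ from $p+q$ to $p-q$. This lowers the sum of
squares by $2pq$, a contradiction.

Since $d_1\le1$, the claim with $e=2$ gives $d_T\le2$. If $\omega$ starts
at $1$ and $\omega'$ at $2$, then $d_1=-1$, and $e=0$ gives $d_T\le0$. Now
list the paths starting at $1$ before those starting at $2$, and order each
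group by final height. The final heights $r_k=h_T(\omega_k)$ then satisfy
\[
r_1\le r_2\le\dots\le r_N\le r_1+2 .
\]
Hence each of the integer sequences $\lfloor r_k/2\rfloor$ and
$\lceil r_k/2\rceil$ is nondecreasing, with terms differing by at most one.
Such a sequence is determined by its length and its sum.

Along a path, $\lfloor h_t/2\rfloor$ starts at $s_1-1$ and rises by one
exactly at the switches $12$, while $\lceil h_t/2\rceil$ starts at $1$ and
rises by one exactly at the switches $21$. So the two sums are
\[
\sum_k\lfloor r_k/2\rfloor=x^1_2+x^+_{12},\qquad
\sum_k\lceil r_k/2\rceil=N+x^+_{21},
\]
where $N=x^1_1+x^1_2$. Thus $\Bb(\Bx)$ determines every $r_k$. It also
determines the initial state $s_1$ of $\omega_k$, which is $1$ exactly when
$k\le x^1_1$, and therefore $c(\omega_k)=r_k-s_1$.
\end{proof}

The second lemma trades a transition $11$ of one path for a transition $22$
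of another.

\begin{lemma}
\label{lem:exchange}
Let $\omega$ and $\omega'$ be non-flat paths with $n_{11}(\omega)>0$ and
$n_{22}(\omega')>0$. The moves of Theorem \ref{thm:main} take
$\{\omega,\omega'\}$ to a pair $\{\tilde\omega,\tilde\omega'\}$ with the
same respective skeletons and with
\[
n_{11}(\tilde\omega)=n_{11}(\omega)-1,\qquad
n_{11}(\tilde\omega')=n_{11}(\omega')+1 .
\]
\end{lemma}

\begin{proof}
Suppose that both paths contain $12$. Some run of 1's in $\omega$ has
length at least two. After moving a letter from it to a run preceding a
switch $12$, if necessary, $\omega$ contains $112$. Likewise, after a
degree one move if necessary, $\omega'$ contains $122$. Exchanging these
partial paths as in (\ref{eq:type4}) gives the required pair. If both paths
contain $21$, use $211$ in $\omega$ and $221$ in $\omega'$ in the same way.

A path with two or more switches contains both kinds, so the only remaining
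possibility is $\{\omega,\omega'\}=\{\sigma_a,\tau_b\}$. If
$\omega=\sigma_a$, then $a,b\ge2$ and we must lower both indices by one. If
$\omega=\tau_b$, then $a,b\le T-2$ and we must raise both by one. As moves
are reversible, it is enough to join $\{\sigma_a,\tau_b\}$ to
$\{\sigma_{a+1},\tau_{b+1}\}$ for $1\le a,b\le T-2$. For $a=b$ this is
(\ref{eq:type3}). Otherwise we may assume $a<b$ by renaming the states.
A crossing path swapping at $b$, a degree one move, and a crossing path
swapping at $b+1$ give
\begin{equation}
\label{eq:slide}
\begin{aligned}
\{\sigma_a,\tau_b\}
&\ \to\ \{1^{a}2^{b-a}1^{T-b},\ 2^T\}\\
&\ \to\ \{1^{a+1}2^{b-a}1^{T-b-1},\ 2^T\}
\ \to\ \{\sigma_{a+1},\tau_{b+1}\},
\end{aligned}
\end{equation}
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take two tables $\Bx=\{\omega_1,\dots,\omega_N\}$ and
$\By=\{\eta_1,\dots,\eta_N\}$ from one fiber. Applying Lemma
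\ref{lem:skeleton} to both, we may assume that $\omega_k$ and $\eta_k$ have
the same skeleton for each $k$. Put
\[
\delta_k=n_{11}(\omega_k)-n_{11}(\eta_k)=n_{22}(\eta_k)-n_{22}(\omega_k),
\]
where the second equality comes from (\ref{eq:loops}). Then
$\sum_k\delta_k=x^+_{11}-y^+_{11}=0$.

If the $\delta_k$ are not all zero, choose $k,l$ with
$\delta_k>0>\delta_l$. Then $n_{11}(\omega_k)>0$ and $n_{22}(\omega_l)>0$.
Neither path is flat, because a flat path is the only path with its
skeleton. Lemma \ref{lem:exchange}, applied to $\omega_k$ and $\omega_l$,
keeps the skeletons and lowers $|\delta_1|+\dots+|\delta_N|$ by two.
Repeating this, we reach $\delta_k=0$ for all $k$. Each $\omega_k$ now
equals $\eta_k$ or is taken to it by a degree one move.
\end{proof}

\section{An example}
\label{sec:example}

For $T=5$, the tables $\Bx=\{12121,22211\}$ and $\By=\{12221,21211\}$ lie
in the same fiber. The height differences of the two paths of $\Bx$ are
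$-1,0,1,1,2$. Since $d_1<d_2=0<d_5$, we swap at time $2$. This changes the
numbers of switches from $4,1$ to $2,3$, and the skeletons now agree with
those of $\By$. At this point $(\delta_1,\delta_2)=(1,-1)$. The exchange
$3{:}211\leftrightarrow1{:}221$ and a degree one move complete the
connection:
\[
\Bx\ \to\ \{12211,22121\}\ \to\ \{12221,21121\}\ \to\ \By .
\]

\section{Discussion}
\label{sec:discussion}

Every move in Theorem \ref{thm:main} involves at most two paths. This
recovers the observation in \cite{ht} that degree two is enough, although a
general 2 by 2 swap can involve four paths.

None of the $T-2$ swaps (\ref{eq:type3}) can be removed from our list. In
the fiber of $\{\sigma_1,\tau_1\}$ we have $x^+_{11}=x^+_{22}=T-2$, which
excludes flat paths. Each path therefore has one switch, and the fiber
consists of the $T-1$ tables $\{\sigma_a,\tau_a\}$. The paths $\sigma_a$
and $\tau_a$ never meet, admit no degree one move, and have no kind of
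switch in common. So only the swaps (\ref{eq:type3}) apply, and they join
these tables in a line.

The argument is specific to two states. It uses the fact that the state of
a path is the parity of its height, so that two paths with very different
numbers of switches must meet. This fails for three or more states, and our
proof does not address the conjecture of \cite{th} on general state spaces.

\end{document}
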